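# An Exact Distributed Assignment Algorithm with $n^{2/3+o(1)}$ Rounds on Networks of Small Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for the assignment problem in which the nodes of the bipartite graph are the processors. We assume that the graph is connected, that the weights are polynomially bounded integers, and that each link carries $O(\log n)$ bits per synchronous round. On a network with $n$ nodes and diameter $D\le n^{1/4}$, the algorithm finds an optimal assignment with high probability in $n^{2/3+o(1)}$ rounds. The number of rounds is polynomially smaller than $n$ whenever $D$ is. Earlier worst-case bounds for general networks were at least linear in $n$ for dense graphs, and at least $n^{13/14}$ for sparse ones. The algorithm adjusts prices on two time scales, a fast one for single nodes and a slow one for groups of nodes, and it finds the groups by the same process.

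# 1 Introduction

The auction algorithm of Bertsekas [Ber79] solves the assignment problem by letting the nodes of the graph exchange bids and prices with their neighbors. His main proposition shows that with bidding increment $\epsilon$ the final assignment is within $N\epsilon$ of optimal, where $N$ is the size of the smaller side. For integer weights at most $M$, this gives an optimal assignment after at most $M(N^2+N)$ bids. It is natural to ask how much time the nodes need when they all work at once. The usual measure is the number of rounds in the CONGEST model, where in each round each of the $n$ nodes may send $O(\log n)$ bits to each neighbor. We write $D$ for the diameter, and $\tilde O$ hides powers of $\log n$.

The best bounds we know of for polynomially bounded integer weights come from interior point methods. Forster et al. [FGL+21] use $m^{3/7+o(1)}(\sqrt n D^{1/4}+D)$ rounds on a graph with $m$ links. De Vos [dV23] uses $n^{1/2+o(1)}(\sqrt n+D)$ rounds, and fewer on special networks such as expanders. For unit weights, $\tilde O(n)$ rounds suffice [AKO18], even in nonbipartite graphs [IKY23], and the latter paper raises the question of a sublinear algorithm. The known lower bound is about $\sqrt n+D$ [AKO18].

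The algorithm of this paper finds an optimal assignment with high probability, for connected networks and polynomially bounded integer weights, in

$$\tilde O\Big(n^{1/3}(\sqrt n+D)^{1/3}\big(\sqrt n+D+n^{2/5+o(1)}D^{2/5}\big)^{1/3}\Big)$$

rounds. This is $n^{2/3+o(1)}$ for $D\le n^{1/4}$, at most $n^{7/10+o(1)}$ for $D\le\sqrt n$, and $\tilde O(n)$ always. The logarithmic factors are large, and we do not claim that the exponent is optimal. Purely local methods need on the order of $n/k$ rounds to leave only $k$ nodes unassigned. Our main step does this in about $\sqrt{hn/k}+h$ rounds, where $h\approx\sqrt n+D$.

Several ingredients are borrowed. Finishing an approximate solution by shortest paths appears in [OA92] and [AJJ+22], and the rounding is that of Cohen [Coh95]. Our price rules are modeled on area convexity [She17], optimistic prediction [RS13] and gradient sliding [Lan16]. A recent local price method for approximate matching is given in [CR26]. The groups come from a variant of the cut-matching game [KRV09, RST14], and are smoothed in the manner of [LN05, RGH+22]. A square-root dependence on $1/k$ also underlies the sequential interior point methods of [KLS20, AMV20]. What is new is a process that achieves this dependence while most of its steps involve only neighbors, together with the construction of the groups that it needs.

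# 2 The Assignment Problem on a Network

The network is a connected bipartite graph. Each link $(i,j)$ joins a *source* $i$ to a *sink* $j$ and has a weight $a_{ij}$ known to both ends. An *assignment* is a set of pairwise disjoint links. It is *complete* if it covers every node, and *optimal* if its total weight is largest. Nodes have distinct identifiers of $O(\log n)$ bits, and each must learn which of its links, if any, is in the answer.

In $O(D)$ rounds the nodes learn $n$, a bound $M\ge1$ on the numbers $|a_{ij}|$, and an integer $h=\Theta(\sqrt n+D)$ with $h\ge\sqrt n$. We use three published subroutines.

(S1) Given a set of links, its connected components can be identified, and each component can add up one number per node and tell its nodes the sum, in $\tilde O(h)$ rounds [KP98, GH16].

(S2) A subgraph whose degrees are all even can be oriented so that each indegree equals the outdegree, in $\tilde O(h)$ rounds [RGH+22, Theorem 1.4].

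(S3) If the links are given directions and nonnegative, polynomially bounded integer lengths, then the distances from a node and a shortest path tree can be found with high probability in $\tilde O(R)$ rounds, where $R=h+n^{2/5+o(1)}D^{2/5}$ [RHM+23, Corollary 1.9].

The algorithm has $O(\log n)$ scaling phases. Each phase computes a fractional solution with total imbalance $O(k)$, rounds it by (S2), and assigns the remaining $O(k)$ nodes by (S3).

**Proposition 1.** Let the network be connected and the weights be integers with $|a_{ij}|\le M\le n^{O(1)}$. With probability at least $1-1/n$, an optimal assignment can be found in $\tilde O\big((nhR)^{1/3}\big)$ rounds. The same holds for a complete assignment of largest weight, if a complete assignment exists.

The proof is finished in Section 5. Until then we compute with real numbers and work with a normalized problem. Let $B$ be the incidence matrix, with $(B^\top y)_{ij}=y_i-y_j$, and let $b$ equal $1$ on sources and $-1$ on sinks. For link costs $c$, consider the dual pair

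$$\min\{c\cdot x \mid Bx=b,\ x\ge0\},\qquad \max\{b\cdot y\mid s(y)\ge0\},\quad\text{where } s(y)=c-B^\top y .$$

We call $y$ *feasible* if $s(y)\ge0$. The *load* of a node under $x\ge0$ is the sum of $x$ over its links. We assume that

$$c\ge0,\qquad c\cdot x^*\le1\ \text{ for some complete assignment } x^*. \tag{1}$$

Thus $b\cdot y\le1$ for all feasible $y$. For $k\ge1$ put

$$F_k(x)=c\cdot x+\|Bx-b\|_1/k .$$

Given a power of two $k^*$ with $1\le k^*\le n$, our aim is to find $x\ge0$ and a feasible $y$ with $F_{k^*}(x)\le b\cdot y+1/20$.

We may suppose that $n$ is large. Let $\omega=n^{-20}$ and let $C_0$ be a large absolute constant. Define

$$\lambda=\ln\frac9\omega,\quad \eta=\frac1{C_0\lambda^2},\quad \Lambda=\frac{3\lambda}\eta,\quad \gamma=\frac1{400\Lambda},\quad A=\lceil2\lambda\rceil,\quad J=\lceil512\Lambda^2\lambda^2\rceil,\quad K=\frac{AJ}\gamma .$$

The displayed numbers and their reciprocals are $\tilde O(1)$. Let $T$ be the least positive multiple of $h$ with

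$$T^2\ge 10^5\lambda KA^2J^2\,hn/(\gamma k^*). \tag{2}$$

Then $T=\tilde O(\sqrt{hn/k^*}+h)$ and $\sqrt n\le T\le n^2$. Absolute values, inequalities and the product $\circ$ of vectors are taken by coordinates, and $\|\cdot\|$ is the Euclidean norm.

Local price adjustments will reduce the imbalance of each node to about $1/T$, which is too much in total. We therefore also balance groups of nodes, and cancel the imbalances inside a group by rerouting flow. Rerouting requires a stock of flow that can be removed from links. The group prices, which are seldom updated, require a stock of dual slack.

A *$k$-reserve* consists of a vector $\hat x\ge0$, a feasible $\hat y$, and at most $A$ partitions of the nodes into connected sets called *cells*. Each cell $C$ carries a function $\phi_C$ from the nodes to $[0,1]$ that vanishes outside $C$. Cells of different partitions are regarded as distinct. We require:

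(R1) $F_k(\hat x)\le4\Lambda$ and $b\cdot\hat y\ge-4\Lambda$.

(R2) $\sum_C|B^\top\phi_C|\le\dfrac{\gamma Tk}{27h\lambda}\,s(\hat y)$.

(R3) Given $r$ with $\|r\|_\infty\le\Lambda/T$, the nodes can find in $\tilde O(T)$ rounds a link vector $\delta$ with

$$|\delta|\le\gamma\hat x,\qquad \|r-B\delta\|_1\le\sum_C|\phi_C\cdot r|+\gamma k .$$

For $k\ge n$ we obtain a $k$-reserve by taking $\hat x=0$, $\hat y=0$, $\delta=0$ and no cells. Section 3 shows how to use a $k$-reserve, and Section 4 shows how to halve $k$.

# 3 A Price Adjustment Process with Two Time Scales

The process takes a $k$-reserve, a set $\mathcal I$ of links, and a node vector $\psi$ with $\|\psi\|_1\le T$. The last two inputs serve the construction in Section 4.

Replace each link $e$ by two parallel *arcs* $e^+,e^-$. Both inherit its cost, its slack and its column $B_e$. Let $H$ be the matrix whose column for $e^\pm$ is $\pm B_e/K$ if $e\in\mathcal I$, and zero otherwise. Split $x^*$ equally between parallel arcs, so that $Hx^*=0$.

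The process generates positive arc flows $x_1,\dots,x_T$ with loads at most 9. We put $\xi_t=\ln(x_t/\omega)$, so that $\xi_t\le\lambda$, and we let $x_t=\omega$ on every arc for $t\le0$. The *constraints* are the affine functions $\rho(x)$ listed below, all of which vanish at $x^*$. At step $t$ each constraint has a price $p_t$, determined by earlier flows, and it imposes a vector $g_t$ of charges on the arcs.

*Node constraints.* Node $v$ has the four constraints $\pm(Bx-b)_v$ and $\pm(Hx)_v$. Let $\mathbf 1_v$ indicate the arcs at $v$, and put

$$\varphi(a)=a\ln(a/\omega)-a+\omega,\qquad E_t=\sum_{e\ni v}\varphi(x_{t,e})\in[0,10\lambda].$$

For each of the four, write $\rho_t=\rho(x_t)$ and $p_0=P_0=\omega$, and define

$$P_t=\omega e^{\eta(\rho_1+\dots+\rho_t-E_t)},\qquad p_t=P_{t-1}e^{\eta\rho_{t-1}},\qquad g_t=p_t\nabla\rho+\mathbf 1_v\circ(p_t\xi_t-p_{t-1}\xi_{t-1}).$$

As in an auction, a node that has been in excess demand becomes more expensive.

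*Cell constraints.* Cell $C$ has the constraint $\rho(x)=\phi_C\cdot(Bx-b)/k$. Put $m=m_C=|\nabla\rho|$. Period $j$ consists of the steps $(j-1)h<t\le jh$, and $\bar x_j,\bar\xi_j$ denote averages over that period. Let

$$\bar\rho_j=\rho(\bar x_j),\qquad L_j=m\cdot\bar x_j+\omega,\qquad U_j=(\bar\rho_1+\dots+\bar\rho_j,\ L_j)\in\mathbb R^2 .$$

Let $\nu_j=(\zeta_j,\chi_j)$ be the unit vector in the direction of $U_{j-1}+(\bar\rho_{j-1},0)$, with $\nu_0=(0,1)$. Throughout period $j$,

$$p_t=\zeta_j,\qquad g_t=\zeta_j\nabla\rho-(\chi_j-\chi_{j-1})m+26\,m\circ(\xi_t-\bar\xi_{j-1}).$$

Thus a cell needs to communicate only once per period.

*The step.* The flow $x_t$ is determined by

$$c-H^\top\psi+\sum_\rho g_t+\theta_t=0, \tag{3}$$

where the sum is over all constraints and $\theta_t$ is a vector of positive *tolls*. The unknown $\xi_{t,e}$ occurs only in the equation for arc $e$, linearly and with a positive coefficient $Q_e$. So the flow on an arc is a decreasing function of its own toll. We choose the tolls, and numbers $\sigma_{t,v}\ge0$, so that all loads are at most 9 and

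$$\theta_{t,e}\le\sigma_{t,i}+\sigma_{t,j}+\omega\ \text{ for each arc } e \text{ from } i \text{ to } j,\qquad \theta_t\cdot x_t\ge\sum_v\sigma_{t,v}. \tag{4}$$

To do this, start with all nodes and arcs *open*, all $\sigma_{t,v}=0$, and all tolls equal to $\vartheta=\omega^{-2}$. We will verify that every $P_{t-1}$ is at most $1/\omega$. Since $c\ge0$ and the earlier $\xi$ are at most $\lambda$, equation (3) then makes all the starting flows at most $\omega$. A *stage* halves $\vartheta$ and repeats the following $\lceil2\lambda\rceil+2$ times.

(a) Each open arc $e$ lowers its toll until its flow $x_e$ has grown to $\max\{2x_e,\omega\}$ or its toll is $\vartheta$.

(b) Each open node $v$ with load at least 4 sets $\sigma_{t,v}=2\vartheta$, and closes itself and its arcs.

We stop after the first stage with $\vartheta\le\omega$. Loads never exceed $8+2n\omega\le9$. Since $2^{2\lambda}\omega>9$, an arc that is open at the end of a stage has toll $\vartheta$. Hence an arc closed by $v$ has toll at most $\sigma_{t,v}$, which gives the first part of (4). At a closed node $v$ all tolls are at least $\sigma_{t,v}/2$, so its arcs contribute at least $2\sigma_{t,v}$ to $\theta_t\cdot x_t$. Each arc has two ends, and the second part follows.

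A step takes $O(\lambda^2)$ rounds. By (S1), updating the cell prices takes $\tilde O(h)$ rounds per period. The whole process therefore takes $\tilde O(T)$ rounds.

The analysis rests on two lemmas, which hold for *any* sequence of positive flows with loads at most 9. We use

$$\mathrm{KL}(a,a')=a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2 .$$

**Lemma 1.** For a constraint of node $v$ and every $t$,

$$\sum_{\tau=1}^t\big(g_\tau\cdot x_\tau+p_\tau\rho(0)\big)\ge\frac{P_t}{2\eta}-\frac\omega\eta,\qquad \sum_{\tau=1}^t(g_\tau-p_\tau\nabla\rho)\le2\lambda P_t\mathbf 1_v .$$

*Proof.* Put $\Delta_t=E_t-E_{t-1}$ and $\epsilon_t=\rho_t-\rho_{t-1}-\Delta_t$, with $\epsilon_0=0$. Then

$$P_t=p_te^{\eta\epsilon_t},\qquad P_{t-1}=p_te^{-\eta\rho_{t-1}},\qquad p_{t-1}=p_te^{-\eta(\rho_{t-1}+\epsilon_{t-1})}, \tag{5}$$

and all three exponents are at most $1/10$ in absolute value. The second sum of the lemma telescopes to $p_t\mathbf 1_v\circ\xi_t$, which proves its bound.

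Let $V_t=\sum_{e\ni v}\mathrm{KL}(x_{t,e},x_{t-1,e})$ and $\ell_t=\sum_{e\ni v}(x_{t,e}-\omega)\ge-1$. On the arcs at $v$ we have $\xi_t\cdot x_t=E_t+\ell_t$ and $\xi_{t-1}\cdot x_t=E_t-V_t+\ell_{t-1}$. Therefore

$$\begin{aligned}g_t\cdot x_t+p_t\rho(0)={}&p_t(\rho_t-\Delta_t)+(p_t-p_{t-1})\Delta_t+p_{t-1}V_t\\&+p_t(E_t+\ell_t)-p_{t-1}(E_{t-1}+\ell_{t-1}).\end{aligned} \tag{6}$$

Since $1+u+u^2/3\le e^u\le1+u+u^2$ for $|u|\le1/10$, (5) gives

$$p_t(\rho_t-\Delta_t)\ge(P_t-P_{t-1})/\eta+\eta p_t(\rho_{t-1}^2/3-\epsilon_t^2),$$

$$|(p_t-p_{t-1})\Delta_t|\le2\eta p_t(|\rho_{t-1}|+|\epsilon_{t-1}|)|\Delta_t|\le\eta p_t(\rho_{t-1}^2/3+\epsilon_{t-1}^2+4\Delta_t^2).$$

The Cauchy–Schwarz inequality gives $|\rho_t-\rho_{t-1}|\le6\sqrt{V_t}$. The mean value theorem, applied to $u\mapsto\varphi(u^2)$, gives for $a,a'\le9$

$$|\varphi(a)-\varphi(a')|\le2|\sqrt a-\sqrt{a'}|\,\big(\lambda\sqrt{a+a'}+\sqrt\omega\big).$$

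So Cauchy–Schwarz also gives $|\Delta_t|=O(\lambda)\sqrt{V_t}$. Consecutive prices differ by a factor less than 2. Hence, for $C_0$ large,

$$\eta\sum_{\tau=1}^t p_\tau(\epsilon_\tau^2+\epsilon_{\tau-1}^2+4\Delta_\tau^2)\le O(\eta\lambda^2)\sum_{\tau=1}^t p_{\tau-1}V_\tau\le\sum_{\tau=1}^t p_{\tau-1}V_\tau .$$

As $E_0=\ell_0=0$, the sum of (6) is at least $(P_t-\omega)/\eta-p_t\ge P_t/(2\eta)-\omega/\eta$. QED

**Lemma 2.** For a cell constraint and every multiple $t$ of $h$,

$$\sum_{\tau=1}^t\big(g_\tau\cdot x_\tau+p_\tau\rho(0)\big)\ge\Big|\sum_{\tau=1}^t\rho(x_\tau)\Big|-27hL_0,\qquad \sum_{\tau=1}^t(g_\tau-p_\tau\nabla\rho)\le27h\lambda m .$$

*Proof.* Let $t=lh$, and note that $0<\chi_j\le1$. The second sum equals $h(1-\chi_l)m+26h\,m\circ\bar\xi_l$, which proves its bound.

Let $V_j$ be the average of $\sum_em_e\mathrm{KL}(x_{\tau,e},x_{\tau',e})$ over $\tau$ in period $j$ and $\tau'$ in period $j-1$. The average of $g_\tau\cdot x_\tau+p_\tau\rho(0)$ over period $j$ is

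$$\zeta_j\bar\rho_j-(\chi_j-\chi_{j-1})(L_j-\omega)+26(V_j+L_j-L_{j-1}). \tag{7}$$

Write $\hat U_j=U_j/\|U_j\|$, and set

$$\alpha_j=\|U_j\|\,\|\nu_j-\hat U_j\|^2,\qquad \alpha'_j=\|U_{j-1}\|\,\|\nu_j-\hat U_{j-1}\|^2 .$$

Then $\alpha_0=0$, and expanding $\nu_j\cdot(U_j-U_{j-1})$ gives

$$\begin{aligned}\zeta_j\bar\rho_j-(\chi_j-\chi_{j-1})L_j={}&(\|U_j\|-\chi_jL_j)-(\|U_{j-1}\|-\chi_{j-1}L_{j-1})\\&+(\alpha'_j-\alpha_j)/2-(\chi_j-\chi_{j-1})(L_j-L_{j-1}).\end{aligned}$$

Both $|\bar\rho_j-\bar\rho_{j-1}|$ and $|L_j-L_{j-1}|$ are at most $\Delta_j=m\cdot|\bar x_j-\bar x_{j-1}|$. By Cauchy–Schwarz, $\Delta_j^2\le2V_j(L_j+L_{j-1})$. The unit vectors in the directions of nonzero Euclidean vectors $U,U'$ are at distance at most $2\|U-U'\|/(\|U\|+\|U'\|)$ [DW64]. Hence

$$\alpha_j\le8\Delta_j^2/(L_j+L_{j-1})\le16V_j .$$

Put $\kappa=|\chi_j-\chi_{j-1}|\le1$ and $\kappa'=|\sqrt{L_j}-\sqrt{L_{j-1}}|$. Then $L_{j-1}\kappa^2\le2\alpha'_j+2\alpha_{j-1}$ and $\kappa'^2\le2V_j$, so

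$$\kappa|L_j-L_{j-1}|\le2\kappa\kappa'\sqrt{L_{j-1}}+\kappa'^2\le L_{j-1}\kappa^2/4+5\kappa'^2\le(\alpha'_j+\alpha_{j-1})/2+10V_j .$$

When (7) is summed, the losses $(\alpha_j+\alpha_{j-1})/2+10V_j$ total at most $26\sum_jV_j$. The remaining terms telescope to

$$\|U_l\|-\chi_lL_l+26(L_l-L_0)+\omega(\chi_l-1)\ge\|U_l\|-27L_0 .$$

Multiplying by $h$ gives the result. QED

**Proposition 2.** Assume (1). Given a $k$-reserve, a link set $\mathcal I$ and a vector $\psi$ with $\|\psi\|_1\le T$, the nodes can find in $\tilde O(T)$ rounds a link vector $x\ge0$ and a feasible $y$ with

$$F_k(x)\le b\cdot y+\Lambda\|\psi\|_1/T+1/20, \tag{8}$$

together with one of the following:

a) a link vector $f$ supported on $\mathcal I$ such that $|f|\le2Tx/K$, the loads of $|f|$ are at most $9T$, $\|Bf\|_\infty\le\Lambda$, and $\psi\cdot Bf\ge T$;

b) a node vector $\pi$ such that $\|\pi-\psi\|_1\le T/100$ and $|\pi_i-\pi_j|\le2Ks_{ij}(y)$ for all $(i,j)\in\mathcal I$.

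*Proof.* Let $X_t=x_1+\dots+x_t$. We have $L_0\le(n^2+1)\omega$. So the error terms containing $\omega$ or $L_0$ in (4) and the lemmas total less than $1/n$ in each scalar sum below.

We first bound the prices. Since $\rho(0)+\nabla\rho\cdot x^*=0$, the lemmas show that $\sum_{\tau=1}^tg_\tau\cdot(x_\tau-x^*)$ is at least

$$P_t/(4\eta)-\omega/\eta\ \text{ for a node constraint},\qquad -27h\lambda\,m\cdot x^*-27hL_0\ \text{ for a cell constraint}.$$

The second bound also holds when $t$ is inside a period. To see this, complete the period with positive flows tending to $x^*$. The added terms then tend to zero. By (R1) and (R2),

$$27h\lambda\sum_Cm_C\cdot x^*\le\gamma T\,s(\hat y)\cdot x^*\le\gamma T(1+4\Lambda)\le T/50 .$$

By (4), $\theta_\tau\cdot(x_\tau-x^*)\ge-n\omega$. Now multiply (3) by $x_\tau-x^*$, sum over $\tau\le t$, and use (1). This gives

$$\sum P_t\le4\eta\,(2T+\psi\cdot HX_t), \tag{9}$$

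where the sum is over the node constraints. The right side is at most $4\eta(2T+9T^2)\le1/\omega$. By induction every $P_t$ is at most $1/\omega$, as the toll procedure required. The definition of $P_t$ now gives $\rho_1+\dots+\rho_t\le2\lambda/\eta+10\lambda\le\Lambda$, so

$$\|BX_t-tb\|_\infty\le\Lambda,\qquad\|HX_t\|_\infty\le\Lambda. \tag{10}$$

Next we construct $y$. Collect the average prices into node vectors $y^0$ and $w$, with $w$ coming from the constraints $\pm(Hx)_v$ and $y^0$ from the others, so that identically in $x$

$$\frac1T\sum_{t=1}^T\sum_\rho p_t\,\rho(x)=-y^0\cdot(Bx-b)+w\cdot Hx .$$

Set

$$Z_v=\omega+\frac1T\Big(\sum_t\sigma_{t,v}+2\lambda\sum_{\rho\text{ at }v}P_T\Big),\qquad y^1=y^0-b\circ Z,\qquad y=\frac{y^1+\gamma\hat y}{1+\gamma},\qquad\pi=\psi-w .$$

Average (3) over $t$. The second inequality of each lemma, with (4) and (R2), gives

$$H^\top\pi\le s(y^1)+\gamma s(\hat y)=(1+\gamma)s(y).$$

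The left side takes opposite values on parallel arcs. Hence $y$ is feasible, and $|\pi_i-\pi_j|\le2Ks_{ij}(y)$ on $\mathcal I$.

To construct $x$, let $\bar x=X_T/T$ and $r=B\bar x-b$. Multiply (3) by $x_t$ and average. The first inequality of each lemma, with (4) and $1/(2\eta)\ge2\lambda$, gives

$$c\cdot\bar x+\frac1k\sum_C|\phi_C\cdot r|\le b\cdot y^1+\psi\cdot H\bar x+\gamma. \tag{11}$$

By (10), $\psi\cdot H\bar x\le\Lambda\|\psi\|_1/T$, and (R3) applies to $r$ and yields a vector $\delta$. Merge parallel arcs and put

$$x=(\bar x-\delta+\gamma\hat x)/(1+\gamma)\ge\bar x/2 .$$

Then $(1+\gamma)F_k(x)$ exceeds the left side of (11) by at most $\gamma+2\gamma F_k(\hat x)$. Also $b\cdot y^1\le(1+\gamma)\,b\cdot y+4\gamma\Lambda$. The errors total at most $14\gamma\Lambda<1/20$, which proves (8).

Finally, the $T$ numbers $\psi\cdot HX_t$ are computed by pipelining on a breadth-first tree. If one of them is at least $T$, let $f_e=(X_{t,e^+}-X_{t,e^-})/K$ for $e\in\mathcal I$. Then $Bf=HX_t$, and a) holds. Otherwise (9) gives $\sum P_t\le12\eta T$ for all $t$. Then $\|w\|_1\le24\eta T\le T/100$, and b) holds. QED

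# 4 The Process Applied to the Construction of a Reserve

We now build a new reserve from a given one. Alternative a) of Proposition 2 supplies flow along which imbalances can be spread inside the new cells. Alternative b) shows where these cells can be cut.

A *run* maintains a partition into connected cells and a doubly stochastic matrix $W$ with rows $W_v$. Initially there is one cell and $W=I$. The run has $J$ iterations.

In each iteration, draw a vector $\varepsilon$ of independent random signs and let $z=W\varepsilon$. For $v$ in cell $C$, put $q_v=\sqrt{|C|}\,(z_v-\bar z_C)$, where $\bar z_C$ is the mean of $z$ on $C$. Apply Proposition 2 with the given reserve, with $\mathcal I$ the set of links inside the current cells, and with

$$\psi=T\,q\circ|q|\,/\,\|q\|^2 .$$

If $\|q\|^2\le\omega^4$, use $\psi=0$ instead and leave $W$ and the partition unchanged. Otherwise proceed according to the alternative obtained.

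*a) Mixing.* Let $d=Bf$. Direct each link from source to sink if $f_e\ge0$, and in the opposite way otherwise, so that $d$ is the net outflow of $|f|$. Put

$$\Theta_v=1+d_v^++\text{inflow}(v)=1+d_v^-+\text{outflow}(v)\le10T .$$

Consider a random walk which at $v$ stops with probability $(1+d_v^-)/\Theta_v$, and follows an outgoing link $e$ with probability $|f_e|/\Theta_v$. Start mass $1+d_v^+$ at every $v$. The vector $\Theta$ is the unique solution of the equations for the expected numbers of visits. So mass $|f_e|$ crosses $e$, counted with multiplicity, and mass $1+d_v^-$ stops at $v$.

Discard the walks with more than $\lceil10T\lambda\rceil$ steps. Their total mass is at most $n(1+\Lambda)e^{-\lambda}<1/4$. Let $\mu_{uv}$ be the mass of the remaining walks from $u$ to $v$. With $e_u$ denoting a coordinate vector, replace $W$ by $SW$, where

$$S=I-\frac1{4\Lambda}\sum_{u,v}\mu_{uv}(e_u-e_v)(e_u-e_v)^\top .$$

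The row and column sums of $\mu$ at a node add up to at most $2+\Lambda\le2\Lambda$. Hence $S$ is symmetric and doubly stochastic, with eigenvalues in $[0,1]$. It is block diagonal with respect to the current cells. Multiplication by $\mu$, $\mu^\top$ or $S$ takes $\tilde O(T)$ rounds, by iterating the transition matrix of the walk. The matrix $W$ is stored as the list of its factors, each given by its vector $f$.

*b) Splitting.* Round $\pi$ down to a uniformly shifted grid of spacing $T/(100n)$, obtaining $\pi'$. The new cells are the components formed by those links of $\mathcal I$ whose ends have equal values of $\pi'$.

**Lemma 3.** With probability at least $1-\omega$, at the end of a run $\|W_u-W_v\|\le\omega$ for all $u,v$ in a common cell.

*Proof.* Let $\Psi=\sum\|W_u-W_v\|^2$, summed over unordered pairs in a common cell. Neither operation increases $\Psi$. The sum of $(z_u-z_v)^2$ over the same pairs is $\|q\|^2$. So $\|q\|^2$ has expectation $\Psi$ and is at most $n\Psi$. By Hoeffding's inequality, with probability at least $1-n^{-8}$,

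$$(z_u-z_v)^2\le\lambda\|W_u-W_v\|^2\quad\text{for all }u,v. \tag{12}$$

We claim that under (12) either operation lowers $\Psi$ by at least $\|q\|^2/(64\Lambda^2\lambda)$.

In a mixing step we have $(q\circ|q|)\cdot d\ge\|q\|^2$. Allowing for the discarded walks,

$$\frac{\|q\|^2}2\le\sum\mu_{uv}(q_u|q_u|-q_v|q_v|)\le\sum\mu_{uv}|q_u-q_v|(|q_u|+|q_v|).$$

Since $\sum\mu_{uv}(|q_u|+|q_v|)^2\le4\Lambda\|q\|^2$, Cauchy–Schwarz gives $\sum\mu_{uv}(q_u-q_v)^2\ge\|q\|^2/(16\Lambda)$. Cell $C$ contributes $|C|\sum_{v\in C}\|W_v-\bar W_C\|^2$ to $\Psi$, and $I-S^2\succeq I-S$. So $\Psi$ falls by at least

$$\frac1{4\Lambda}\sum_C|C|\sum_{u,v\in C}\mu_{uv}\|W_u-W_v\|^2\ge\frac1{4\Lambda\lambda}\sum\mu_{uv}(q_u-q_v)^2\ge\frac{\|q\|^2}{64\Lambda^2\lambda}.$$

In a splitting step we have $\|\pi'-\psi\|_1\le T/50$. Define $q'$ by $\pi'=Tq'\circ|q'|/\|q\|^2$. The inequality $(a-a')^2\le2\big|a|a|-a'|a'|\big|$ gives $\|q-q'\|^2\le\|q\|^2/25$. On a new cell $C'$ the vector $q'$ is constant, so

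$$|C'|\sum_{v\in C'}(z_v-\bar z_{C'})^2\le\sum_{v\in C'}(q_v-\bar q_{C'})^2\le\sum_{v\in C'}(q_v-q'_v)^2 .$$

The pairs that have just been separated therefore have $\sum(z_u-z_v)^2\ge\frac{24}{25}\|q\|^2$, and (12) gives the claim.

Thus the expected decrease in an iteration is at least $(\Psi/2-\omega^4)/(64\Lambda^2\lambda)$. Initially $\Psi\le n^2$, so its final expectation is at most $n^2e^{-4\lambda}+2\omega^4\le\omega^3$. Markov's inequality completes the proof. QED

**Proposition 3.** Assume (1). Given a $k$-reserve with $k\ge2k^*$, the nodes can construct a $(k/2)$-reserve in $\tilde O(T)$ rounds, with probability at least $1-n^{-10}$.

*Proof.* Make $A$ independent runs and take their final partitions. Let the new $\hat x$ be the average of the $AJ$ vectors $x$ returned by Proposition 2. Let the new $\hat y$ be the average of the vectors $y$, minus $b/n$. By (8), each returned pair has $F_k(x)\le2\Lambda$ and $b\cdot y\ge-2\Lambda$. Since $F_{k/2}\le2F_k$ and $F_k$ is convex, (R1) holds.

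Give each link $e$ the undirected length $s_e(\hat y)\ge2/n$. In every splitting step, $|\pi_i-\pi_j|\le2KAJ\,s_{ij}(\hat y)$ on the links of $\mathcal I$. Call a node $v$ *safe* in a run if, at each splitting step of that run, $\pi_v$ is at distance at least $T/(400nJ)$ from the grid. Each step violates this with probability $1/(2J)$. So with probability at least $1-n2^{-A}\ge1-n\omega$, every node is safe in some run. Assume this, and assume the conclusion of Lemma 3 for all runs.

Put $\beta=T/(800nKAJ^2)$. By induction over a run, a path of length less than $\beta$ that starts at a safe node is never cut. For each final cell define

$$d_C(v)=\min\{\beta,\ \text{distance from } v \text{ to the complement of } C\},\qquad\phi_C=d_C\Big/\sum_{C'}d_{C'} .$$

The denominator is at least $\beta$ everywhere. Only paths with at most $n\beta/2\le T$ links matter, so the Bellman–Ford method computes these functions in $\tilde O(T)$ rounds.

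Along a link $e$, at most $2A$ of the functions $d_C$ change, each by at most $s_e(\hat y)$. Normalization multiplies the total change by at most $2/\beta$. Hence

$$\sum_C|B^\top\phi_C|\le\frac{4A}\beta\,s(\hat y)=\frac{3200\,nKA^2J^2}T\,s(\hat y).$$

By (2) and $k/2\ge k^*$, this gives (R2).

For (R3), let $\|r\|_\infty\le\Lambda/T$. Write $r=\sum_ar^a$, where $r^a$ is the sum of $\phi_C\circ r$ over the cells of run $a$. Apply the matrices $S$ of that run to $r^a$ in reverse order. All intermediate vectors $r'$ have $\|r'\|_\infty\le\Lambda/T$. The final vector is $W^\top r^a=\sum_vr^a_vW_v$. The rows $W_v$ are probability vectors, so Lemma 3 gives

$$\|W^\top r^a\|_1\le\sum_{C\text{ in run }a}|\phi_C\cdot r|+n^2\omega .$$

Each difference $r'-Sr'$ equals $B\delta'$, where $\delta'$ sends along every retained walk from $u$ to $v$ its mass times $(r'_u-r'_v)/(4\Lambda)$. Therefore $|\delta'|\le|f|/(2T)\le x/K$, for the vectors $f$ and $x$ of that iteration. The sum $\delta$ of all these vectors satisfies $|\delta|\le AJ\hat x/K=\gamma\hat x$. Moreover $r-B\delta$ is the sum over the runs of $W^\top r^a$, which gives the required bound.

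It remains to compute $\delta'$. Let $\Pi$ be the transition matrix of the walk, $\iota$ the row vector of initial masses, and $o$ the column vector of stopping probabilities. The amount sent along a link directed from $u$ to $v$ is

$$\frac{\Pi_{uv}}{4\Lambda}\sum_{l+l'<\lceil10T\lambda\rceil}\Big(\big[(r'\circ\iota)\Pi^l\big]_u\big[\Pi^{l'}o\big]_v-\big[\iota\Pi^l\big]_u\big[\Pi^{l'}(r'\circ o)\big]_v\Big).$$

All the factors are obtained in $\tilde O(T)$ rounds, with no use of the old reserve. QED

Start from the trivial reserve, with $k$ the least power of two that is at least $n$. Apply Proposition 3 until $k=k^*$, and then apply Proposition 2 with $\psi=0$. With probability at least $1-n^{-9}$, this takes $\tilde O(\sqrt{hn/k^*}+h)$ rounds and yields $x\ge0$ and a feasible $y$ with

$$F_{k^*}(x)\le b\cdot y+1/20. \tag{13}$$

# 5 The Algorithm for the Complete and the General Assignment Problem

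*Proof of Proposition 1.* Suppose first that a complete assignment exists and that one of largest weight is wanted. We maintain integer costs $\bar c\ge0$ and an upper bound $G$ on the least cost of a complete assignment. Initially $\bar c_{ij}=5n(M-a_{ij})$ and $G=5n^2M$. We change $\bar c$ only by subtracting vectors $B^\top y$. So the cost differences between complete assignments are fixed multiples of $5n$.

Let $k=k^*$ be the least power of two that is at least $\max\{1,(nh/R^2)^{1/3}\}$. A phase computes $x,y$ satisfying (13) for $c=\bar c/G$, and continues as follows.

*Rounding.* Scale down the flows at overloaded sources, and then at overloaded sinks, so that all loads are at most 1. This does not increase $F_k$, which is affine on such flows. Round down to multiples of $2^{-l}$, where $l=\lceil3\log_2n\rceil$. This increases $F_k$ by at most $1/n$.

For $i=l,\dots,1$, consider the links whose flow is an odd multiple of $2^{-i}$. Take two copies of this subgraph, and join the two copies of each node of odd degree. Orient the result by (S2), each node simulating both of its copies. On the first copy this gives signs $\varepsilon_e$ whose sum is $0$ at nodes of even degree and $\pm1$ at nodes of odd degree. The latter nodes have load at most $1-2^{-i}$. So both vectors $x\pm2^{-i}\varepsilon$ are nonnegative multiples of $2^{1-i}$ with loads at most 1. Keep the one with smaller $F_k$.

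We end with an assignment $\mathcal A$ such that $F_k(\mathcal A)\le b\cdot y+1/4\le5/4$. It leaves at most $5k/4$ nodes unassigned, and $\bar c(\mathcal A)\le(b\cdot y+1/4)G$.

*Completion.* Let $c'$ equal $0$ on $\mathcal A$ and $\bar c$ elsewhere. The vector $y'=0$ is feasible for $c'$ and has zero slack on $\mathcal A$. We continue by the Hungarian method.

Direct unassigned links from source to sink and assigned links in the opposite way, with the slacks as lengths. Compute by (S3) the distances $d_v$ from one unassigned source. Some unassigned sink is reachable, because a complete assignment exists. Let $\Delta$ be the distance to the nearest one. Add $(\Delta-d_v)^+$ to each $y'_v$, and exchange assigned and unassigned links along the tree path to that sink. A second call to (S3) marks this path, using length 0 on the parent pointers and 1 elsewhere. Each augmentation preserves feasibility and zero slack on assigned links, and it raises $b\cdot y'$ by $\Delta$. In particular $\|y'\|_\infty\le b\cdot y'\le G$.

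After $O(k)$ augmentations we have a complete assignment $\mathcal A'$ with

$$\bar c-B^\top y'\ge0,\qquad(\bar c-B^\top y')(\mathcal A')\le\bar c(\mathcal A)\le(b\cdot y+1/4)G .$$

*Scaling.* The cost of $\mathcal A'$ is within $5G/4$ of the minimum. If $G<4n$, it is therefore the minimum, and we stop. Otherwise there are two cases. If $b\cdot y\le1/2$, replace $\bar c$ by $\bar c-B^\top y'$, under which $\mathcal A'$ costs at most $3G/4$. If $b\cdot y>1/2$, replace $\bar c$ by $\bar c-B^\top\lfloor Gy\rfloor$. This is nonnegative because $\bar c$ is integral, and the least cost becomes at most $G/2+n/2\le3G/4$. In both cases replace $G$ by $3G/4$.

There are $O(\log n)$ phases. The bounds on prices and tolls in Section 3 do not depend on $\|c\|_\infty$, so all costs remain polynomially bounded. Since $R^2=O(nh)$, the total number of rounds is

$$\tilde O\big(\sqrt{hn/k}+kR\big)=\tilde O\big((nhR)^{1/3}\big).$$

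A union bound over the phases and the calls to (S3) gives the stated probability.

*Message length.* Store numbers to precision $n^{-C_1}$, for a sufficiently large constant $C_1$. In Section 3, regard the flows and prices as defined exactly by the stored vectors $\xi_t$. Lemmas 1 and 2 apply to them without error, since they hold for arbitrary sequences. In Section 4, regard the walks, $S$, $W$ and $\phi_C$ as defined exactly by the stored $f$ and $\hat y$.

All these quantities are polynomially bounded, and all divisors are at least $n^{-O(1)}$. In particular $Q_e\ge\omega$, because the prices of opposite node constraints have product $\omega^2e^{-2\eta E_{t-1}}$. Summing (3) over the steps then gives $\xi_t\ge-n^{O(1)}$. The nodes can therefore evaluate these quantities, and satisfy (3) and (4), to within $n^{O(1)-C_1}$.

Our proofs use (3) and (4) only through sums, and the matrices of Section 4 are applied through products of substochastic matrices. So the errors grow by at most a polynomial factor. The spare $\omega$ in $Z_i+Z_j$ keeps $y$ feasible, and we clip $\delta$ to $[-\gamma\hat x,\gamma\hat x]$. The remaining errors are absorbed by the room left in the constants. Messages of $O(\log n)$ bits thus suffice.

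*The general problem.* Take two copies of the graph, with the roles of sources and sinks exchanged in the second. Join the two copies of every node by a link of weight zero. The new network has diameter at most $D+1$, can be simulated with constant overhead, and has a complete assignment. Every complete assignment restricts to an assignment in each copy. Conversely, any assignment used in both copies extends to a complete one. Hence a complete assignment of largest weight restricts to an optimal assignment of the original graph. QED

For real weights, rounding down to multiples of $\epsilon$ changes the value of any assignment by at most $N\epsilon$. Proposition 1 therefore also gives the $N\epsilon$ guarantee of [Ber79], with the same probability and number of rounds, whenever $M/\epsilon\le n^{O(1)}$.
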